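\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm}
\usepackage{mathtools}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\Sca}{\mathsf{Sca}}
\newcommand{\sff}{\mathsf{II}}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\ldelta}{\underline{\delta}}
\newcommand{\udelta}{\overline{\delta}}

\begin{document}
\title{Delta invariants of the Grassmannian and the rook graph}
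\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how large the scalar curvature of a $d$-dimensional tangent subspace of $\Gr(k,\R^n)$ can be, i.e., for Chen's lower delta invariant $\ldelta(d)$. A tangent plane can be twice as curved as the linear projective subspaces of the Grassmannian, but we show that for $d \ge 4$ the average sectional curvature of a tangent subspace never exceeds theirs. This fails for $d = 3$ and is rigid for $d \ge 5$. When $n \ge 2k + 20$ and $d \not\equiv \pm 2, \pm 3$ modulo $n-k$, we show that the maximal scalar curvature is, up to normalization, the largest number of edges spanned by $d$ vertices of the $k \times (n-k)$ rook graph. In the same range of $n$ we find the exact correction for the residues $\pm 2$, and we reduce the residues $\pm 3$ to the case $d = 3$, which we solve for $k = 2$ and bound otherwise. The main tool is a sharpened partial trace inequality for real positive semidefinite matrices.
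\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A formula for a curvature tensor tells us the curvature of each tangent plane. It is another matter to decide how many planes spanned by one orthonormal frame can be highly curved at once. Chen's delta invariants \cite{Chen93,Chen11} measure this, and because they are defined by nonconvex optimization problems, they can be hard to find even when the tensor is completely explicit.

Lai, Lim, and Ye \cite{LLY} calculated a long list of curvatures of the Grassmannian in the involution model
\begin{equation}\label{eq:inv}
\Gr(k,n) \coloneqq \{ Q \in \R^{n \times n} : Q^\tp = Q,\; Q^2 = I,\; \tr(Q) = 2k-n \}.
\end{equation}
Their list includes the delta invariants $\udelta(2,\dots,2)$ and $\ldelta(2,\dots,2)$, which concern two-dimensional subspaces and rest on the bounds $0 \le \kappa \le 1/4$ for sectional curvature. This suggests a question:
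\begin{quote}
Which $d$-dimensional tangent subspaces of the Grassmannian are the most curved?
\end{quote}

Put $\ell = n-k$ and assume $k \le \ell$. Tangent vectors are then $k \times \ell$ matrices. Two elementary matrices span a plane of curvature $1/8$ if their cells share a row or a column, and a flat plane otherwise. So for coordinate subspaces we are counting edges in the \emph{rook graph} of a $k \times \ell$ board, and a theorem of Lindsey \cite{Lindsey} says that it is best to fill the board row by row. For $d = p\ell + r$ with $0 \le r < \ell$, this yields
\begin{equation}\label{eq:e}
e_\ell(d) \coloneqq p\binom{\ell}{2} + \binom{r}{2} + \ell\binom{p}{2} + pr
\end{equation}
edges. Since coordinate planes reach only half the maximal curvature, one might expect general subspaces to do much better. The goal of this article is to show that in a wide range they gain nothing, outside of a few residue classes of $d$. Table~\ref{tab:delta} summarizes the values we obtain.

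\begin{table}[h]
\footnotesize
\caption{Here $k \le \ell = n-k$, $d = p\ell + r$, $0 \le r < \ell$, and $\Sca = k\ell(n-2)/16$.}
\label{tab:delta}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{@{}lll}
\textsc{invariant} & \textsc{hypotheses} & \textsc{result} \\ \hline
$\ldelta(3) = \Sca - \frac{13}{32}$ & $k = 2$, $\ell \ge 3$ & Proposition~\ref{prop:small} \\
$\Sca - \frac12 \le \ldelta(3) \le \Sca - \frac{7}{16}$ & $k \ge 3$ & Proposition~\ref{prop:small} \\
$\ldelta(d) = \Sca - \frac18 \binom{d}{2}$ & $4 \le d \le \ell$ & Theorem~\ref{thm:proj} \\
$\ldelta(d) = \Sca - \frac18 e_\ell(d)$ & $\ell \ge 4$, $r = 0$ & Theorem~\ref{thm:rook} \\
$\ldelta(d) = \Sca - \frac18 e_\ell(d)$ & $\ell \ge k+20$; $r, \ell - r \notin \{2,3\}$ & Theorem~\ref{thm:rook} \\
$\ldelta(d) = \Sca - \frac18 (e_\ell(d) + 1)$ & $\ell \ge k+20$; $r = 2$, $p \le k-2$ or $r = \ell-2$, $p \ge 1$ & Theorem~\ref{thm:rook} \\
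$\ldelta(d_1,\dots,d_s) = \Sca - \frac18 \sum_j \binom{d_j}{2}$ & $d_j \ge 4$, packable in $k$ bins of size $\ell$ & Corollary~\ref{cor:pack} \\
$\udelta(d) = \Sca - \frac{d}{16k}\max(0,d-k)$ & $2 \le d \le \ell$ & Proposition~\ref{prop:upper}
\end{tabular}
\end{table}

\subsection*{What's new}

The range of the sectional curvature, which is the case $d = 2$, is due to Wong \cite{Wong68}, and the case of several planes is \cite[Theorem~5.5]{LLY}. We know of no earlier treatment of subspaces of larger dimension. The problem resembles the DDVV inequality, proved by Ge--Tang \cite{GT08} and Lu \cite{Lu11}, but for orthonormal families that inequality gives less than the termwise bound $\kappa \le 1/4$. Gluck, Mackenzie, and Morgan \cite{GMM95} maximized a different quartic, the first Pontryagin form, over orthonormal $4$-frames of the Grassmannian.

Our first result halves the termwise bound, for all $k$ and $n$. Our second takes over where the first ceases to be sharp. Full statements are in Theorems~\ref{thm:proj} and \ref{thm:rook}.
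\begin{theorem*}[Most curved subspaces]
Let $k \le \ell = n-k$, and let $\V$ range over the $d$-dimensional subspaces of a tangent space of $\Gr(k,n)$.
\begin{enumerate}[\upshape (a)]
\item If $d \ge 4$, then $\Sca(\V) \le \frac18\binom{d}{2}$, and this is attained when $d \le \ell$. For $d \ge 5$, equality holds only for tangent spaces of linear projective subspaces.
\item If $\ell \ge k + 20$, then $0 \le \max \Sca(\V) - \frac18 e_\ell(d) \le \frac18$, and the difference is zero unless $d \equiv \pm 2, \pm 3 \pmod{\ell}$.
\end{enumerate}
\end{theorem*}

The proof of (a) passes through partial traces. For a matrix $P$ of rank at most $d$ acting on a tensor product, one has
\begin{equation}\label{eq:known}
\lVert \tr_1 P \rVert^2 + \lVert \tr_2 P \rVert^2 \le d \lVert P \rVert^2 + \lvert \tr P \rvert^2/d .
\end{equation}
For positive semidefinite $P$ this follows from an inequality of Audenaert \cite{Aud07}. The general case was studied by Costa Rico \cite{CR25} and recently proved by Fraser, Huber, Pozsgay, and Vona \cite{FHPV}. Inequality \eqref{eq:known} is too weak for (a). We show in Corollary~\ref{cor:ptr} that for real positive semidefinite $P$, one may discard on the right the part of $P$ that changes sign under partial transposition.

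Two things are left open. We do not determine $\ldelta(3)$ exactly for $k \ge 3$, and for $\ell < k + 20$ we have only bounds for general $d$. See Section~\ref{sec:con}.

\section{Notations and conventions}\label{sec:note}

Throughout, $1 \le k \le \ell = n-k$, which loses nothing as $\Gr(k,n)$ and $\Gr(n-k,n)$ are isometric. Matrices are real and carry the inner product $\langle A,B\rangle = \tr(A^\tp B)$ and its norm. The elementary matrices are $E_{\alpha\beta}$, and we identify $\R^{k \times \ell}$ with $\R^k \otimes \R^\ell$.

An operator $X$ on $\R^{k\times \ell}$ has entries $X_{\alpha\beta,\gamma\eta}$. Its partial traces and partial transpose are
\[
(\tr_1 X)_{\beta\eta} = \sum_\alpha X_{\alpha\beta,\alpha\eta}, \qquad
(\tr_2 X)_{\alpha\gamma} = \sum_\beta X_{\alpha\beta,\gamma\beta}, \qquad
X^\Gamma_{\alpha\beta,\gamma\eta} = X_{\alpha\eta,\gamma\beta}.
\]
We set $X_\pm \coloneqq (X \pm X^\Gamma)/2$. The map $\Gamma$ is an isometric involution, preserves symmetric operators, and commutes with conjugation by $\mathrm{O}(k) \times \mathrm{O}(\ell)$. In particular $X_+ \perp X_-$.

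We give \eqref{eq:inv} the metric $\tr(XY)$, as in \cite{LLY}. If a tangent subspace $\V$ has orthonormal basis $X_1,\dots,X_d$, then $\Sca(\V) \coloneqq \sum_{i<j} \kappa(X_i,X_j)$, and $\Sca$ denotes this number for the whole tangent space. The delta invariants are
\[
\udelta(d_1,\dots,d_s) \coloneqq \Sca - \min \sum_{j=1}^s \Sca(\V_j), \qquad
\ldelta(d_1,\dots,d_s) \coloneqq \Sca - \max \sum_{j=1}^s \Sca(\V_j),
\]
over mutually orthogonal $\V_j$ of dimensions $d_j \ge 2$. This is Chen's convention, in which $\Sca = k\ell(n-2)/16$ is half the trace of the Ricci tensor. The values in \cite[Theorem~5.5]{LLY} use the full trace as leading term, and so differ from ours by an additive constant.

A \emph{linear projective subspace} of dimension $d$ is a set $\{\W : \W_0 \subseteq \W \subseteq \W_1\}$ of $k$-planes with $(\dim \W_0, \dim \W_1)$ equal to $(k-1,k+d)$ or $(k-d,k+1)$. It is a totally geodesic $\R\mathrm{P}^d$.

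\section{Scalar curvature of a subspace}\label{sec:dict}

By homogeneity we work at $Q = \diag(I_k,-I_\ell)$, and identify $\R^{k\times \ell}$ isometrically with the tangent space by $A \mapsto \frac{1}{\sqrt2}\begin{bsmallmatrix} 0 & A \\ A^\tp & 0\end{bsmallmatrix}$. By \cite[Corollary~5.3]{LLY}, $\kappa(X,Y) = \frac14\lVert XY - YX\rVert^2$ for orthonormal $X,Y$. So orthonormal $A,B \in \R^{k \times \ell}$ span a plane of curvature $K(A,B)/8$, where
\begin{equation}\label{eq:K}
\begin{aligned}
K(A,B) &\coloneqq \tfrac12 \lVert AB^\tp - BA^\tp \rVert^2 + \tfrac12 \lVert A^\tp B - B^\tp A\rVert^2 \\
&= \lVert AB^\tp\rVert^2 + \lVert A^\tp B \rVert^2 - 2\tr(AB^\tp AB^\tp).
\end{aligned}
\end{equation}
For $\V \subseteq \R^{k \times \ell}$ with orthonormal basis $A_1,\dots,A_d$, we write
\[
\tau(\V) \coloneqq \sum_{i<j} K(A_i,A_j) = 8\Sca(\V), \qquad \tau_{k,\ell}(d) \coloneqq \max_{\dim \V = d} \tau(\V),
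\]
so that $\ldelta(d) = \Sca - \tau_{k,\ell}(d)/8$. A subspace attaining this maximum is a \emph{maximizer}. Let $P$ be the orthogonal projector onto $\V$ and put
\[
R \coloneqq \tr_2 P = \sum_i A_iA_i^\tp, \quad C \coloneqq \tr_1 P = \sum_i A_i^\tp A_i, \quad N \coloneqq \lVert R\rVert^2 + \lVert C \rVert^2, \quad t \coloneqq \sum_{i,j} \tr(A_iA_j^\tp A_iA_j^\tp).
\]

\begin{proposition}[Scalar curvature from the projector]\label{prop:tau}
We have
\begin{equation}\label{eq:tau}
2\tau(\V) = N - 2t = N + 2d - 4\lVert P_+\rVert^2 = N - 2d + 4\lVert P_-\rVert^2 .
\end{equation}
\end{proposition}
\begin{proof}
Summing \eqref{eq:K} gives $\sum_{i,j} K(A_i,A_j) = N - 2t$; this step does not need orthonormality. Next,
\begin{equation}\label{eq:t}
t = \sum (A_i)_{\alpha\beta}(A_i)_{\gamma\eta}(A_j)_{\alpha\eta}(A_j)_{\gamma\beta} = \langle P, P^\Gamma\rangle = \lVert P_+\rVert^2 - \lVert P_-\rVert^2,
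\end{equation}
where the sum is over all six indices, and $d = \lVert P_+\rVert^2 + \lVert P_-\rVert^2$.
\end{proof}

After acting by $\mathrm{O}(k) \times \mathrm{O}(\ell)$ we may, and will when convenient, assume
\begin{equation}\label{eq:normal}
R = \diag(\lambda_1,\dots,\lambda_k), \quad \lambda_1 \ge \dots \ge \lambda_k, \qquad C = \diag(\mu_1,\dots,\mu_\ell).
\end{equation}
Then the array $w_{\alpha\beta} \coloneqq P_{\alpha\beta,\alpha\beta} \in [0,1]$ has row sums $\lambda_\alpha$ and column sums $\mu_\beta$. Row $\alpha$ is \emph{full} if $\lambda_\alpha = \ell$, i.e., all $E_{\alpha\beta}$ lie in $\V$. It is \emph{empty} if $\lambda_\alpha = 0$, i.e., they all lie in $\V^\perp$.

The rook graph enters through a special case of \eqref{eq:K}:
\begin{equation}\label{eq:cell}
K(E_{\alpha\beta},B) = \sum_{\gamma \ne \alpha} B_{\gamma\beta}^2 + \sum_{\eta \ne \beta} B_{\alpha\eta}^2 .
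\end{equation}
Thus $\tau$ of a coordinate subspace is the number of pairs of its cells in a common row or column. The \emph{lexicographic} subspace, spanned by the first $d$ cells taken row by row, has $\tau = e_\ell(d)$. We call $\ex(\V) \coloneqq \tau(\V) - e_\ell(\dim \V)$ the \emph{excess} of $\V$. Maximizers have nonnegative excess.

\begin{lemma}[Invariance of excess]\label{lem:excess}
The excess of $\V$ is unchanged by adjoining an empty row, by adjoining a full row, and by passing to $\V^\perp$.
\end{lemma}
\begin{proof}
Each operation takes lexicographic subspaces to lexicographic subspaces, up to permutations of rows and columns. So it suffices to see that each changes $\tau$ by an amount depending only on $k,\ell,d$. An empty row changes nothing. By \eqref{eq:cell}, a full row adds $\binom{\ell}{2} + d$. Also by \eqref{eq:cell}, the quadratic form $K(\,\cdot\,,B)$ has trace $(n-2)\lVert B\rVert^2$. Extending $A_1,\dots,A_d$ to an orthonormal basis of $\R^{k \times \ell}$, we get
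\begin{equation}\label{eq:mixed}
(n-2)d - 2\tau(\V) = \sum_{i \le d < j} K(A_i,A_j) = (n-2)(k\ell - d) - 2\tau(\V^\perp),
\end{equation}
which handles the complement.
\end{proof}

\section{Subspaces of small dimension}\label{sec:low}

Everything in this section comes from an inequality for rectangular arrays of vectors. We prove it by examining the Lagrange condition along the heaviest line of an extremal array, a strategy also found in Lu's proof of the DDVV inequality \cite{Lu11}.

\begin{theorem}[Row--column inequality]\label{thm:rc}
Let $x_{\alpha\beta} \in \R^d$ be a finite rectangular array of vectors. Put
\[
F_\alpha = \sum_\beta x_{\alpha\beta}x_{\alpha\beta}^\tp, \quad G_\beta = \sum_\alpha x_{\alpha\beta}x_{\alpha\beta}^\tp, \quad \lambda_\alpha = \tr F_\alpha, \quad \mu_\beta = \tr G_\beta, \quad S = \sum_{\alpha,\beta} \lVert x_{\alpha\beta}\rVert^2 .
\]
Then
\begin{equation}\label{eq:rc}
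\sum_\alpha \lambda_\alpha^2 + \sum_\beta \mu_\beta^2 \le d \biggl( \sum_\alpha \lVert F_\alpha\rVert^2 + \sum_\beta \lVert G_\beta\rVert^2 - \sum_{\alpha,\beta} \lVert x_{\alpha\beta}\rVert^4 \biggr) + \frac{S^2}{d}.
\end{equation}
\end{theorem}
\begin{proof}
The right side minus the left is a homogeneous quartic. Take an array that minimizes it on the sphere $S = 1$, and let $\psi$ be the minimum. By the Lagrange condition and Euler's identity, each $x = x_{\alpha\beta}$ satisfies
\[
d\bigl(F_\alpha x + G_\beta x - \lVert x\rVert^2 x\bigr) + \Bigl(\frac1d - \lambda_\alpha - \mu_\beta\Bigr)x = \psi x .
\]
Since $x^\tp G_\beta x \ge \lVert x\rVert^4$, we obtain, whenever $x \ne 0$,
\begin{equation}\label{eq:lag}
\psi \ge d\,\frac{x^\tp F_\alpha x}{\lVert x\rVert^2} + \frac1d - \lambda_\alpha - \mu_\beta .
\end{equation}

By symmetry we may assume that $\lambda_1$ is the largest of all the $\lambda_\alpha$ and $\mu_\beta$. Let $j = \rank F_1$, so $1 \le j \le d$. Let $\pi_\beta \coloneqq x_{1\beta}^\tp F_1^\dagger x_{1\beta}$, where $F_1^\dagger$ is the pseudoinverse. These numbers are the diagonal entries of an orthogonal projector of rank $j$, so $0 \le \pi_\beta \le 1$ and $\sum_\beta \pi_\beta = j$. As $x_{1\beta}$ lies in the image of $F_1$, the Cauchy--Schwarz inequality gives $\pi_\beta \, x_{1\beta}^\tp F_1 x_{1\beta} \ge \lVert x_{1\beta}\rVert^4$. Multiplying \eqref{eq:lag} by $\pi_\beta$ and summing over the nonzero vectors of the first row, we get
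\[
j\psi \ge (d-j)\lambda_1 + \frac{j}{d} - \sum_\beta \pi_\beta\mu_\beta .
\]
The last sum is at most $\sum_\beta \mu_\beta = 1$, and also at most $j\lambda_1 \le d\lambda_1$. Averaging these two bounds with weights $j/d$ and $1 - j/d$ shows that it is at most $j/d + (d-j)\lambda_1$. Hence $\psi \ge 0$.
\end{proof}

\begin{corollary}[Partial trace inequality]\label{cor:ptr}
Let $P$ be a real symmetric positive semidefinite operator on $\R^k \otimes \R^\ell$ of rank at most $d$. Then
\[
\lVert \tr_1 P\rVert^2 + \lVert \tr_2 P\rVert^2 \le d\lVert P_+\rVert^2 + \frac{(\tr P)^2}{d}, \qquad
\max\bigl(\lVert \tr_1 P\rVert^2, \lVert \tr_2 P\rVert^2\bigr) \le d\lVert P_+\rVert^2 .
\]
\end{corollary}
\begin{proof}
We may assume that both partial traces are diagonal. Write $P_{\alpha\beta,\gamma\eta} = \langle x_{\alpha\beta}, x_{\gamma\eta}\rangle$ with $x_{\alpha\beta} \in \R^d$. The bracket in \eqref{eq:rc} is the sum of squares of the entries of $P$ with $\alpha = \gamma$ or $\beta = \eta$. At these positions $P$ agrees with $P^\Gamma$, and hence with $P_+$. So the bracket is at most $\lVert P_+\rVert^2$, which gives the first inequality. Likewise $\sum_\alpha \lambda_\alpha^2 \le d\sum_\alpha \lVert F_\alpha\rVert^2 \le d\lVert P_+\rVert^2$, and the same holds for columns.
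\end{proof}

For the projector onto a $d$-dimensional subspace, the corollary gives
\begin{equation}\label{eq:two}
N \le d\lVert P_+\rVert^2 + d, \qquad N \le 2d\lVert P_+\rVert^2 .
\end{equation}

\begin{theorem}[Projective bound]\label{thm:proj}
If $\V \subseteq \R^{k \times \ell}$ has dimension $d \ge 4$, then $\tau(\V) \le \binom{d}{2}$. Equality holds if $\V = u \otimes \W$ or $\V = \U \otimes v$ for a vector $u$ or $v$, i.e., if $\V$ is the tangent space of a linear projective subspace. For $d \ge 5$ it holds only then. In particular, $\tau_{k,\ell}(d) = \binom{d}{2}$ for $4 \le d \le \ell$.
\end{theorem}
\begin{proof}
By \eqref{eq:tau}, \eqref{eq:two}, and $\lVert P_+\rVert^2 \le d$,
\[
2\tau(\V) \le (d-4)\lVert P_+\rVert^2 + 3d \le d(d-1).
\]
The subspaces $u \otimes \W$ and $\U \otimes v$ are congruent to the span of $d$ cells in one line, so they give equality.

Suppose $d \ge 5$ and equality holds. Then $P = P_+$, $t = d$, and $N = d^2 + d$. Let $A = \sum_i g_iA_i$ with independent standard Gaussian $g_i$. Then
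\[
\mathbb{E}\tr\bigl((AA^\tp)^2\bigr) = N + t = d^2 + 2d = \mathbb{E}\bigl(\tr AA^\tp\bigr)^2 .
\]
Now $\tr((AA^\tp)^2) \le (\tr AA^\tp)^2$, with equality only if $\rank A \le 1$. So every matrix in $\V$ has rank at most one. The nonzero members of such a linear space share either their column space or their row space.
\end{proof}

Rigidity fails for $d = 4$. Let $U_1,\dots,U_4 \in \mathrm{O}(4)$ be left multiplication by the quaternions $1,\mathbf{i},\mathbf{j},\mathbf{k}$, and let $c \in \R^4$ be any unit vector. Let $\V_c \subseteq \R^{4 \times 4}$ consist of the matrices with rows $c_\alpha (U_\alpha x)^\tp$, $x \in \R^4$. The $(\alpha,\gamma)$ block of $P$ is $c_\alpha c_\gamma U_\alpha U_\gamma^\tp$, which is skew-symmetric for $\alpha \ne \gamma$. Hence $C = I_4$ and $P_+ = \frac14 R \otimes I_4$, and \eqref{eq:tau} gives $\tau(\V_c) = 6$ for every $c$. This family connects the tangent spaces of $\R\mathrm{P}^4$, $\mathbb{C}\mathrm{P}^2$, and $\mathbb{H}\mathrm{P}^1$, which occur for $c$ proportional to $(1,0,0,0)$, $(1,1,0,0)$, and $(1,1,1,1)$.

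Below dimension four the bound itself fails. Part (a) of the next result is Wong's \cite{Wong68}; we include the one-line deduction from \eqref{eq:two}.

\begin{proposition}[Dimensions two and three]\label{prop:small}
\leavevmode
\begin{enumerate}[\upshape (a)]
\item If $k \ge 2$, then $\tau_{k,\ell}(2) = 2$.
\item If $\ell \ge 3$, then $\tau_{2,\ell}(3) = 13/4$.
\item If $k \ge 3$, then $7/2 \le \tau_{k,\ell}(3) \le 4$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Here \eqref{eq:two} gives $N \le 4\lVert P_+\rVert^2$, so $\tau \le 2$ by \eqref{eq:tau}. The span of $E_{11} + E_{22}$ and $E_{12} - E_{21}$ attains it. As $K(A,B)$ is unchanged by adding a multiple of $A$ to $B$, we also get $K(A,B) \le 2\lVert A\rVert^2\lVert B\rVert^2$ for any two matrices of the same shape.

(b) Assume \eqref{eq:normal}. Let $Y,Z \in \R^{\ell \times 3}$ have as $i$th columns the first and second rows of $A_i$ respectively. Then $Y^\tp Y + Z^\tp Z = I_3$, $YY^\tp + ZZ^\tp = C$, and $\lVert R\rVert^2 = 9 - 2\lVert Y\rVert^2\lVert Z\rVert^2$. The six-index sum in \eqref{eq:t} is the same for the family $Y,Z$ as for $A_1,A_2,A_3$. So the first step in the proof of Proposition~\ref{prop:tau} gives $2K(Y,Z) = \lVert C\rVert^2 + 3 - 2t$, and therefore
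\[
\tau(\V) = 3 + K(Y,Z) - \lVert Y\rVert^2\lVert Z\rVert^2 .
\]
Let $G = Y^\tp Y$, and let $\Sigma$ and $\Omega$ be the symmetric and skew-symmetric parts of $Y^\tp Z$. By \eqref{eq:K},
\[
K(Y,Z) = \langle G, I - G\rangle + 3\lVert\Omega\rVert^2 - \lVert\Sigma\rVert^2 .
\]
Since $\Omega$ is singular, we may rotate the basis of $\V$ so that the third row and column of $\Omega$ vanish. Let $Y',Z'$ consist of the first two columns of $Y,Z$, and put $x = \lVert Y'\rVert^2$ and $y = G_{33} \in [0,1]$. Comparing the last display with the same formula for $Y',Z'$, and using (a),
\[
K(Y,Z) \le K(Y',Z') + y(1-y) \le 2x(2-x) + y(1-y).
\]
As $\lVert Y\rVert^2\lVert Z\rVert^2 = (x+y)(3-x-y)$, we conclude that
\[
\tau(\V) - 3 \le (1-y)\,x(1-x) + y\,(x-1)(2-x) \le \tfrac14 .
\]
The orthonormal matrices $(\sqrt3 E_{11} + E_{22})/2$, $(\sqrt3 E_{12} - E_{21})/2$, $E_{13}$ give $\tau = \frac74 + \frac34 + \frac34$.

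(c) Adding the inequalities \eqref{eq:two} with weights $\frac23$ and $\frac13$ gives $N \le 4\lVert P_+\rVert^2 + 2$, so $\tau \le 4$. The orthonormal matrices $(E_{12} + E_{21})/\sqrt2$, $(E_{13} + E_{31})/\sqrt2$, $(2E_{11} - E_{22} - E_{33})/\sqrt6$ give $\tau = \frac12 + \frac32 + \frac32$.
\end{proof}

For $1 \le j,h \le \ell$, let $\varepsilon_j(h) \coloneqq \tau_{j,\ell}(h) - \binom{h}{2}$ be the largest excess of an $h$-dimensional subspace of $\R^{j \times \ell}$. When $j = 1$ every subspace is congruent to a lexicographic one. So we have shown that
\begin{equation}\label{eq:eps}
\varepsilon_j(h) =
\begin{cases}
0 & \text{if } j = 1 \text{ or } h \notin \{2,3\},\\
1 & \text{if } j \ge 2,\; h = 2,\\
1/4 & \text{if } j = 2,\; h = 3,
\end{cases}
\qquad\text{and}\qquad \tfrac12 \le \varepsilon_j(3) \le 1 \quad \text{if } j \ge 3 .
\end{equation}

The least curved subspaces of dimension at most $\ell$ are easier to find. They come from the minimizers of the frame potential of Benedetto and Fickus \cite{BF03}.

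\begin{proposition}[Upper delta invariant]\label{prop:upper}
If $2 \le d \le \ell$, then $\udelta(d) = \Sca - \frac{d}{16k}\max(0,d-k)$.
\end{proposition}
\begin{proof}
We have $t \le d$ by \eqref{eq:t}, and $t \le \sum_{i,j}\lVert A_iA_j^\tp\rVert^2 = \lVert C\rVert^2$. So $2\tau \ge \lVert R\rVert^2 - d \ge d^2/k - d$, and of course $\tau \ge 0$. If $A_i$ has a unit vector $u_i$ as its $i$th column and zeros elsewhere, then $K(A_i,A_j) = \langle u_i,u_j\rangle^2$ for $i \ne j$. For $d \le k$, take the $u_i$ orthonormal. For $d \ge k$, take unit vectors with $\sum_i u_iu_i^\tp = (d/k)I$, which exist by \cite{BF03}.
\end{proof}

\section{Subspaces of large dimension}\label{sec:high}

In this section $d = p\ell + r \le k\ell$ with $0 \le r < \ell$, and
\[
\phi \coloneqq r(\ell - r)(\ell - 1)/\ell .
\]
We will strip full and empty rows off a maximizer until Section~\ref{sec:low} applies. To find such a row, we show that $\lambda_1 - \lambda_k$ would otherwise be small, whereas comparison with the rook graph forces it to be large.

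\begin{lemma}[Spread of a maximizer]\label{lem:spread}
If a maximizer satisfying \eqref{eq:normal} has no full row and no empty row, then $\lambda_1 - \lambda_k \le k + 8$.
\end{lemma}
\begin{proof}
By \eqref{eq:tau}, $P$ maximizes the convex function $X \mapsto \lVert\tr_1 X\rVert^2 + \lVert\tr_2 X\rVert^2 + 4\lVert X_-\rVert^2$ over orthogonal projectors of rank $d$. Its gradient at $P$ is $2L$, where
\[
L \coloneqq R \otimes I + I \otimes C + 4P_- .
\]
By convexity, $P$ also maximizes $\langle L, X\rangle$ over these projectors. So $\V$ is spanned by eigenvectors for the $d$ largest eigenvalues of $L$, and there is a $\theta \in \R$ with
\[
(L - \theta I)P \succeq 0, \qquad (L - \theta I)(I - P) \preceq 0 .
\]

Let $\Pi$ be the projector onto row $\alpha$ and $\nu_\alpha \coloneqq \lVert \Pi P_-\rVert^2$. Since $\Gamma$ commutes with left multiplication by $\Pi$, we have $\Pi P_- = (\Pi P)_- = -(\Pi(I-P))_-$. Therefore
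\[
\tr(\Pi P_-P) = \nu_\alpha \le \lVert\Pi P\rVert^2 = \lambda_\alpha, \qquad
-\tr\bigl(\Pi P_-(I-P)\bigr) = \nu_\alpha \le \lVert \Pi(I-P)\rVert^2 = \ell - \lambda_\alpha .
\]
Using $0 \le \mu_\beta \le k$, we obtain
\begin{align*}
\theta\lambda_\alpha &\le \tr(\Pi LP) = \lambda_\alpha^2 + \sum_\beta \mu_\beta w_{\alpha\beta} + 4\nu_\alpha \le (\lambda_\alpha + k + 4)\lambda_\alpha,\\
\theta(\ell - \lambda_\alpha) &\ge \tr\bigl(\Pi L(I-P)\bigr) = \lambda_\alpha(\ell - \lambda_\alpha) + \sum_\beta \mu_\beta(1 - w_{\alpha\beta}) - 4\nu_\alpha \ge (\lambda_\alpha - 4)(\ell - \lambda_\alpha).
\end{align*}
As $\lambda_k > 0$ and $\lambda_1 < \ell$, these give $\lambda_1 - 4 \le \theta \le \lambda_k + k + 4$.
\end{proof}

The next lemma uses Lindsey's theorem \cite{Lindsey} in the following form: \emph{if $k \le m$, then among any $d$ cells of a $k \times m$ board, at most $e_m(d)$ pairs share a row or a column.} Its other ingredient, \eqref{eq:bessel}, reflects the known spectrum of the curvature operator of the second kind; see, e.g., \cite{LP26}.

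\begin{lemma}[Comparison with the rook graph]\label{lem:compare}
Let $\ell \ge 4$, let $\V$ satisfy \eqref{eq:normal}, and let $m$ be an integer with $\max(k,\lambda_1) \le m \le \ell$. Then
\[
\ell \ex(\V) \le 2\phi - (\ell - 4)\bigl(e_\ell(d) - e_m(d)\bigr).
\]
\end{lemma}
\begin{proof}
The array $w$ lies in the polytope of arrays in $[0,1]^{k\times \ell}$ with total $d$ and row sums at most $m$. These constraints are sums over a laminar family of sets, so they are totally unimodular and the vertices are $0$--$1$ arrays. The sum of squares of all row and column sums is a convex function that equals $N$ at $w$. At a vertex it equals $2d$ plus twice the number of pairs of ones sharing a line. Pushing the ones in each row to the left does not decrease this number, and places them on a $k \times m$ board. So Lindsey's theorem gives
\begin{equation}\label{eq:lind}
N \le 2e_m(d) + 2d .
\end{equation}

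Next project $P$ onto four mutually orthogonal spaces: multiples of $I$, operators $X \otimes I$ with $\tr X = 0$, operators $I \otimes X$ with $\tr X = 0$, and the $(-1)$-eigenspace of $\Gamma$. Bessel's inequality reads
\[
d \ge \frac{d^2}{k\ell} + \frac1\ell\Bigl(\lVert R\rVert^2 - \frac{d^2}{k}\Bigr) + \frac1k\Bigl(\lVert C\rVert^2 - \frac{d^2}{\ell}\Bigr) + \lVert P_-\rVert^2 .
\]
Both brackets are nonnegative and $k \le \ell$. Hence
\begin{equation}\label{eq:bessel}
N + \ell\lVert P_-\rVert^2 \le d\ell + d^2/\ell = 2e_\ell(d) + 2d + \phi,
\end{equation}
where the equality follows from \eqref{eq:e}. By \eqref{eq:tau}, $\ell(2\tau + 2d) = (\ell - 4)N + 4(N + \ell\lVert P_-\rVert^2)$. Substituting \eqref{eq:lind} and \eqref{eq:bessel} gives the result.
\end{proof}

It remains to check that narrowing the board by six columns costs more than the term $2\phi$ can repay.

\begin{lemma}[Cost of six columns]\label{lem:six}
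If $\ell \ge k + 20$, $\ell < d \le k(\ell - 6)$, and $r > 0$, then
\[
e_\ell(d) - e_{\ell-6}(d) > \Theta \coloneqq \frac{2\phi}{\ell - 4}.
\]
\end{lemma}
\begin{proof}
Write $d = q\ell - h$ with $q = p + 1 \ge 2$ and $h = \ell - r$. Since $k \ge 2$, we have $\ell \ge 22$, and so
\begin{equation}\label{eq:Theta}
\Theta < \tfrac73\min(r,h), \qquad \Theta \le \frac{\ell(\ell-1)}{2(\ell-4)} < \frac{\ell}{2} + 2 .
\end{equation}
For $\ell - 5 \le m \le \ell$, write $d = am - b$ with $0 \le b < m$. Then $2 \le a \le k$, so $m - 1 - a \ge 14$, and substitution in \eqref{eq:e} gives
\begin{equation}\label{eq:step}
e_m(d) - e_{m-1}(d) =
\begin{cases}
(a-1)(b-a) & \text{if } b \ge a,\\
(m-1-a)(a-b) & \text{if } b < a.
\end{cases}
\end{equation}
Thus $g_s \coloneqq e_{\ell-s+1}(d) - e_{\ell-s}(d) \ge 0$ for $s = 1,\dots,6$, and we must show $g_1 + \dots + g_6 > \Theta$.

Let $i = \lfloor h/q\rfloor$. For $s \le \min(i,6)$, \eqref{eq:step} gives $g_s = (q-1)(h - sq)$. If $i \ge 6$, the sum is at least $6h - 21q \ge 5h/2 > \Theta$. So let $i \le 5$ and $u = (i+1)q - h \ge 1$. Then $d = q(\ell - i - 1) + u > q(\ell - 6)$, so $q \le k - 1 \le \ell - 21$, and \eqref{eq:step} gives
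\[
g_{i+1} = (\ell - i - 1 - q)u \ge (\ell - 6 - q)u \ge 15u .
\]
There are four cases, each concluded by \eqref{eq:Theta}.
\begin{enumerate}[\upshape (i)]
\item If $q \le 5$, then $g_{i+1} \ge \max(15, \ell - 11) \ge \ell/2 + 2$.
\item If $q \ge 6$ and $i \ge 2$, then $g_1 \ge 5(h-q) \ge 5h/2$.
\item If $q \ge 6$ and $i = 1$, then $g_1 + g_2 \ge 5(h-q) + 5(2q-h) = 5q > 5h/2$.
\item If $q \ge 6$ and $i = 0$, apply \eqref{eq:step} with $m = \ell - 1$, $a = q+1$, $b = \ell - 1 - u$. Here $b - a = r - 2 - 2u$, so $g_1 + g_2 \ge 15u + 3\lvert r - 2 - 2u\rvert > 3r$. \qedhere
\end{enumerate}
\end{proof}

\begin{theorem}[Rook graph formula]\label{thm:rook}
Let $k \le \ell$ and $d = p\ell + r \le k\ell$ with $0 \le r < \ell$.
\begin{enumerate}[\upshape (a)]
\item If $\ell \ge 4$, then $e_\ell(d) \le \tau_{k,\ell}(d) \le e_\ell(d) + 2r(\ell - r)/\ell$. In particular, $\tau_{k,\ell}(d) = e_\ell(d)$ if $r = 0$.
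\item If $\ell \ge k + 20$ and $r > 0$, then every maximizer either contains some $\U \otimes \R^\ell$ with $\dim\U = p$, or is contained in some $\U \otimes \R^\ell$ with $\dim\U = p+1$. Moreover, with $\varepsilon_j$ as in \eqref{eq:eps},
\begin{equation}\label{eq:main}
\tau_{k,\ell}(d) = e_\ell(d) + \max\bigl\{\varepsilon_{k-p}(r),\; \varepsilon_{p+1}(\ell - r)\bigr\}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from the lexicographic subspace and Lemma~\ref{lem:compare} with $m = \ell$.

We prove the first claim of (b) by induction on $k$, with $\ell$ and $r$ fixed. It is trivial if $p = 0$ or $p = k-1$. Otherwise let $\V$ be a maximizer satisfying \eqref{eq:normal}. By Lemma~\ref{lem:excess}, $\V^\perp$ is a maximizer too. The dimensions of both exceed $\ell$ and are not divisible by $\ell$.

If $\lambda_1 \le \ell - 6$, then $d \le k(\ell - 6)$, and Lemmas~\ref{lem:compare} and \ref{lem:six} with $m = \ell - 6$ give $\ex(\V) < 0$, which is impossible. So $\lambda_1 > \ell - 6$. The row sums of $\V^\perp$ are $\ell - \lambda_\alpha$, so the same argument gives $\lambda_k < 6$. Therefore
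\[
\lambda_1 - \lambda_k > \ell - 12 \ge k + 8,
\]
and by Lemma~\ref{lem:spread}, $\V$ has a full or an empty row. By Lemma~\ref{lem:excess}, deleting that row leaves a maximizer in $\R^{(k-1)\times \ell}$ of dimension $d - \ell$ or $d$ respectively. Applying the induction hypothesis and restoring the row proves the claim.

In the first alternative, deleting $p$ full rows leaves an $r$-dimensional subspace of $\R^{(k-p)\times \ell}$. In the second, deleting $k - p - 1$ empty rows and taking the complement leaves an $(\ell - r)$-dimensional subspace of $\R^{(p+1)\times \ell}$. These operations preserve excess, and they can be reversed starting from any subspace of the stated size. This gives \eqref{eq:main}.
\end{proof}

When $\ell \ge k + 20$ and $5 \le r \le \ell - 5$, the last paragraph and Theorem~\ref{thm:proj} identify all maximizers. Each arises from the tangent space $\U \otimes \R^\ell$ of a sub-Grassmannian by orthogonally adding, or removing, the tangent space of a linear projective subspace of dimension $r$, or $\ell - r$, respectively.

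\section{Geometric consequences}\label{sec:geo}

Two other curvature quantities are governed by $\tau_{k,\ell}$. The minimum of the $m$-intermediate curvature of Brendle, Hirsch, and Johne \cite{BHJ24} is $\ldelta(k\ell - m)$, by definition. The minimum of the mixed scalar curvature $\sum_{i \le d < j}\kappa(X_i,X_j)$ is, by \eqref{eq:mixed},
\[
\ldelta(d, k\ell - d) = \tfrac18\bigl((n-2)d - 2\tau_{k,\ell}(d)\bigr).
\]
So both are known wherever $\tau_{k,\ell}$ is. Delta invariants were introduced to study minimal submanifolds, and here Theorem~\ref{thm:proj} gives an extremal characterization of projective space.

\begin{corollary}[Minimal submanifolds]\label{cor:min}
Let $\mathcal{M}$ be a connected minimal submanifold of $\Gr(k,n)$ of dimension $d \ge 4$, with second fundamental form $\sff$. Its scalar curvature, in the convention of Section~\ref{sec:note}, satisfies
\[
\Sca_{\mathcal{M}} \le \frac{d(d-1)}{16} - \frac12\lVert \sff\rVert^2 .
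\]
If $d \ge 5$ and $\Sca_{\mathcal{M}} = d(d-1)/16$ everywhere, then $\mathcal{M}$ is an open subset of a linear projective subspace.
\end{corollary}
\begin{proof}
Since $\tr\sff = 0$, the Gauss equation gives $\Sca_{\mathcal{M}} = \Sca(\mathbb{T}_x\mathcal{M}) - \frac12\lVert\sff\rVert^2$ at each point $x$. Now apply Theorem~\ref{thm:proj}. In the equality case, $\mathcal{M}$ is totally geodesic and shares a tangent space with a linear projective subspace, so it is open in that subspace.
\end{proof}

The totally geodesic $\mathbb{C}\mathrm{P}^2 \subseteq \Gr(2,6)$ and $\mathbb{H}\mathrm{P}^1 \subseteq \Gr(4,8)$ show that the last statement is false for $d = 4$.

For several subspaces, the delta invariants encode a packing problem. We say that $d_1,\dots,d_s$ are \emph{packable} if they can be split into at most $k$ groups, each with sum at most $\ell$.

\begin{corollary}[Several subspaces]\label{cor:pack}
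Let $d_1,\dots,d_s \ge 4$ have sum at most $k\ell$. Then
\[
\ldelta(d_1,\dots,d_s) \ge \Sca - \frac18\sum_{j=1}^s\binom{d_j}{2},
\]
with equality if $d_1,\dots,d_s$ are packable. If $k = 2$ and all $d_j \ge 5$, then equality holds only if they are packable. Consequently, deciding whether equality holds on $\Gr(2,n)$ is NP-hard when $n,d_1,\dots,d_s$ are given in binary.
\end{corollary}
\begin{proof}
The inequality follows from Theorem~\ref{thm:proj}. A packing provides disjoint sets of cells, each within a row, whose spans give equality.

Conversely, let $k = 2$, let all $d_j \ge 5$, and suppose equality is attained by $\V_1,\dots,\V_s$. By Theorem~\ref{thm:proj}, $\V_j = u_j \otimes \W_j$ with $u_j = (\cos\theta_j, \sin\theta_j)$ and $0 \le \theta_j < \pi$. Split the indices according to whether $\theta_j < \pi/2$. Within a group no two $u_j$ are orthogonal, so the $\W_j$ are mutually orthogonal in $\R^\ell$ and their dimensions sum to at most $\ell$.

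Finally, given positive integers $a_j$ with sum $2b$, take $d_j = 5a_j$ and $\ell = 5b$. Equality holds exactly when some of the $a_j$ sum to $b$. This is the NP-complete partition problem \cite{GJ79}.
\end{proof}

\section{Conclusion}\label{sec:con}

The planes of curvature $1/4$ are what distinguish a general subspace from a coordinate one, yet they contribute very little to the maximum. They bring no gain in dimensions $4$ through $\ell$. When $\ell \ge k + 20$, the gain in any dimension is at most one edge of the rook graph, and it occurs only when two or three cells are left over from, or missing from, a union of rows. The threshold four is visible in the proof as the coefficient of $\lVert P_+\rVert^2$ in \eqref{eq:tau}.

\subsection*{Future work}

We do not know whether $\tau_{k,\ell}(3) = 7/2$ for $k \ge 3$. This is the only value missing from \eqref{eq:main}, and it leaves an uncertainty of $1/16$ in the affected delta invariants.

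We have not tried to optimize the constant $20$, but some hypothesis is needed in \eqref{eq:main}. The traceless symmetric $3 \times 3$ matrices have $R = C = \frac53 I$ and $t = \frac56$, so $\tau = 15/2$. Viewed in $\R^{3 \times 4}$, they exceed the value $29/4$ that \eqref{eq:main} would give for $\tau_{3,4}(5)$. It would be interesting to know whether \eqref{eq:main} holds for all $k \le \ell$ once $\ell$ is large.

The upper invariant $\udelta(d)$ for $\ell < d < (k-1)\ell$ also remains open in general. Proposition~\ref{prop:upper} shows that it is not a problem about the rook graph, since tight frames can do better than any coordinate subspace.

\end{document}
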